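\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\exam}[1]{\par\medskip\noindent{\it #1}\ }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\large\bf Exact Tail Bounds for Geometric Random Sums}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We consider sums of i.i.d.\ centered random variables with finite variance, where the number of terms is geometric and independent of the terms. We find the best possible two-sided Chebyshev bound at every level not smaller than the standard deviation of one term. For terms bounded by $1$ in absolute value we find the best possible one-sided bound at every positive integer level. The extremal walks are, respectively, the lazy and the ordinary simple random walk. No symmetry is assumed, and both comparisons can fail for a fixed number of terms. For a negative binomial number of terms, the lazy walk gives the exact Chebyshev bound, uniform in the mean, at all levels if and only if the shape parameter is at most $1$.

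\smallskip\noindent{\it Key words:} Random sum, Chebyshev inequality, exponential bound, extremal distribution, Wiener--Hopf factorization.\par}

\section*{1. Introduction.}

Throughout, $\xi,\xi_1,\xi_2,\ldots$ are i.i.d.\ real random variables with mean zero and variance $\sigma^2=\D\xi\in(0,\infty)$. We put $W_0=0$ and $W_n=\xi_1+\dots+\xi_n$. The index $\eta$ is independent of the summands and has mean $A$, and the normed random sum is
\[
S=W_\eta/(\sigma\sqrt A).
\]
Unless stated otherwise, $\eta$ has the geometric law $G(A)$, $A>1$:
\[
\P(\eta=n)=(1-z)z^{n-1},\quad n\ge1,\qquad z=1-1/A .
\]
For this index and a given law of $\xi$, the uniform tail function is
\[
V(x)=\sup_{A\ge2}\ \max\{\P(S\ge x),\ \P(S\le-x)\}.
\]

Migdashiev and Ostrovsky (2004) studied such functions, starting from the Chebyshev estimate $\min(1,x^{-2})$. They showed that its order cannot be improved when the law of the index is arbitrary. For geometric and Poisson indices, and summands in exponential Orlicz spaces, they gave exponential estimates with unspecified constants. For a geometric index and bounded summands their estimate is $V(x)\le Ce^{-cx}$.

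{\bf We determine exactly how far the two-sided Chebyshev estimate, and the exponential estimate for bounded summands at integer levels, can be improved for a geometric index.} The results for each $A$ are Theorems 1 and 2. They imply the following statements, uniform in $A$:
\begin{gather}
\max_{\xi}\ \max_{A\ge2}\ \P(|S|\ge x)=2-\frac{2x}{\sqrt{x^2+1}},\qquad x\ge1/\sqrt2, \label{u1}\\
\tfrac12e^{-\sqrt2x}\le\sup_{|\xi|\le1}\ \sup_{A\ge2}\ \P(W_\eta\ge x\sqrt A)\le\tfrac12e^{-\sqrt2x+4/x},\qquad x\ge1. \label{u2}
\end{gather}
Theorem 3 shows that the geometric law is the borderline case for Theorem 1 within the negative binomial family. We do not solve the one-sided problem for asymmetric summands under a variance condition alone.

For a fixed number of nonnegative summands with given means, extremal problems of this type go back to (Hoeffding and Shrikhande, 1955) and (Samuels, 1966); see also (\L uczak et al., 2017). There the extremal law changes its form as the level varies. For a fixed number of bounded {\it symmetric} summands the exact bound is in (Dzindzalieta et al., 2012). It is the tail of a simple random walk whose length depends on a parity condition, so its average over $\eta$ is larger than the bound of Theorem 2. Without symmetry, comparison with Bernoulli sums up to a constant factor is treated in (Bentkus, 2004). Examples 2 and 4 below show that our comparisons cannot be obtained by conditioning on $\eta$.

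Approximations and Lundberg-type bounds for geometric sums are collected in (Kalashnikov, 1997). The closest exact result known to us is Proposition 3.2 of (Zhang et al., 2023): a two-sided geometric variable $X$ satisfies $\P(|X|<\sqrt{\D X})\ge1/\sqrt3$, and this constant is optimal. Theorem 1 extends this from a one-parameter family to all centered laws of the summands, and to other levels. The expression $(1+2\D X)^{-1/2}$, which is a lower bound in Theorem 1, occurs in (Bobkov et al., 2020) as an {\it upper} bound for the largest atom of a symmetric log-concave law on the integers.

We now recall the classical tools that we need. Put $\nu=\eta-1$, so that $\P(\nu\ge n)=z^n$ for $n\ge0$, and let
\[
X=W_\nu,\qquad M_\pm=\max_{0\le n\le\nu}(\pm W_n).
\]
These variables are square integrable, since they are dominated by $\sum_{i\le\nu}|\xi_i|$. Also $\E X=0$ and $\D X=(A-1)\sigma^2$. The law of $\nu$ given $\nu\ge1$ is the law of $\eta$. Hence
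\begin{equation}\label{shift}
\P(W_\eta\in B)=z^{-1}\P(X\in B)\quad\text{for Borel sets }B\not\ni0 .
\end{equation}
Since $\nu$ is memoryless, the following {\it restart property} holds for each stopping time $\tau$ of the walk. Given $\tau\le\nu$, the path $(W_{\tau+n}-W_\tau)_{0\le n\le\nu-\tau}$ is independent of $W_\tau$ and has the law of $(W_n)_{0\le n\le\nu}$. We write $u_+=\max(u,0)$.

\stmt{Lemma 1.} (Wiener--Hopf factorization; Spitzer, 1956; Feller, 1971, Ch.~XVIII.) {\it The variable $X$ has the law of $M_+-M_-$, where the two terms are taken independent. Moreover,}
\begin{equation}\label{spitzer}
\E M_+=\sum_{n\ge1}\frac{z^n}{n}\,\E(W_n)_+ .
\end{equation}

The next lemma is the usual ladder decomposition when $B=(0,\infty)$. For Theorem 1 we use it with $B=[1,\infty)$.

\stmt{Lemma 2.} {\it Let $B$ be $(0,\infty)$ or $[1,\infty)$, let $\tau=\min\{n:W_n\in B\}$, and put $\alpha=\P(\tau\le\nu)$. Let $H$ have the law of $W_\tau$ given $\tau\le\nu$, and let $R$ have the law of $M_+$ given $\tau>\nu$. Then $M_+$ has the law of
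\[
R+H_1+\dots+H_J ,
\]
where the $H_i$ are copies of $H$, $\P(J\ge j)=\alpha^j$ for $j\ge0$, and all these variables are independent.}

\stmt{Proof.} We have $0<\alpha\le z<1$. On $\{\tau\le\nu\}$ the value $W_\tau$ exceeds all earlier values, so $M_+$ equals $W_\tau$ plus the maximum of the restarted path. The characteristic functions therefore satisfy
$\varphi_{M_+}=(1-\alpha)\varphi_R+\alpha\varphi_H\varphi_{M_+}$. Thus $\varphi_{M_+}=\varphi_R\,(1-\alpha)/(1-\alpha\varphi_H)$. \done

\medskip
In Section 4, the letters $c$ and $C$ stand for positive constants that depend only on the shape parameter $\beta$ and may change between occurrences.

\section*{2. Main result. Exact Chebyshev bound. Examples.}

For $a\ge\sigma$ there is exactly one centered law on $\{-a,0,a\}$ with variance $\sigma^2$:
\begin{equation}\label{three}
\P(\xi=a)=\P(\xi=-a)=\frac{\sigma^2}{2a^2},\qquad \P(\xi=0)=1-\frac{\sigma^2}{a^2}.
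\end{equation}
We call the corresponding walk the lazy simple random walk.

\stmt{Theorem 1.} {\it Let $\xi$ be centered with variance $\sigma^2\in(0,\infty)$, and let $A>1$. For every $a>0$,
\begin{equation}\label{main}
\P(|X|<a)\ \ge\ \frac{a}{\sqrt{a^2+2\D X}} .
\end{equation}
Equality holds if and only if $a\ge\sigma$ and $\xi$ has the law \eqref{three}. Equivalently, for the index $G(A)$ and every $x>0$,
\begin{equation}\label{main2}
\P(|S|\ge x)\ \le\ \frac{2}{x^2+2z+x\sqrt{x^2+2z}},\qquad z=1-\frac1A,
\end{equation}
and this bound is attained for each $x\ge A^{-1/2}$.}

\stmt{Proof.} The equivalence follows from \eqref{shift} with $a=x\sigma\sqrt A$, since then $\D X/a^2=z/x^2$. To prove \eqref{main}, rescale so that $a=1$, and put
\[
p=\P(|X|<1),\qquad q_\pm=\P(\pm X\ge1).
\]
Apply Lemma 2 with $B=[1,\infty)$, and define
\[
b=\E J=\frac{\alpha}{1-\alpha},\qquad t_+=b\,\E H .
\]
Define $t_-$ in the same way for the walk $-W$. We shall show that $t_\pm$ bounds $q_\pm/p$ and is in turn controlled by $\D M_\pm$.

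{\it Step 1. A covering bound.} We use the first entrance argument familiar from recurrence theory (Chung and Fuchs, 1951). Let $I$ be a half-open interval of length $1$, and let $\tau_I$ be the first $n\ge0$ with $W_n\in I$. If $X\in I$, then $\tau_I\le\nu$ and $|X-W_{\tau_I}|<1$. By the restart property, $\P(X\in I)\le p$.

For $h\ge1$ we have $1-h>-\lfloor h\rfloor$. So $[1-h,1)$ is covered by $(-1,1)$ together with the intervals $(-j-1,-j]$, $1\le j\le\lfloor h\rfloor-1$. Consequently
\begin{equation}\label{cover}
\P(1-h\le X<1)\le\lfloor h\rfloor\,p\le hp,\qquad h\ge1 .
\end{equation}

{\it Step 2. The tails.} The event $X\ge1$ implies $\tau\le\nu$. Let $X'$ be a copy of $X$ independent of $H$. By the restart property and \eqref{cover},
\[
q_+=\alpha\,\P(H+X'\ge1)=\alpha\big(q_++\P(1-H\le X'<1)\big)\le\alpha\,(q_++p\,\E H).
\]
Thus $q_+\le pt_+$, and likewise $q_-\le pt_-$. Since $p+q_++q_-=1$,
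\begin{equation}\label{pt}
p\,(1+t_++t_-)\ge1 .
\end{equation}

{\it Step 3. The variances.} We have $\D J=b+b^2$, and $H^2\ge H$ because $H\ge1$. Lemma 2 gives
\begin{equation}\label{var}
\begin{split}
\D M_+&=\D R+b\,\D H+(b+b^2)(\E H)^2\\
&=\D R+b\,\E H^2+t_+^2\ \ge\ t_++t_+^2 .
\end{split}
\end{equation}
Likewise $\D M_-\ge t_-+t_-^2$. By Lemma 1, $\D X=\D M_++\D M_-$. Therefore
\begin{equation}\label{chain}
(1+t_++t_-)^2\le1+2(t_++t_+^2)+2(t_-+t_-^2)\le1+2\D X .
\end{equation}
Together with \eqref{pt}, this proves \eqref{main}.

{\it Step 4. Equality.} Equality in \eqref{main} forces equality in \eqref{chain}, and hence in \eqref{var}. So $H=1$ a.s.\ and $R$ is constant. The event $\nu=0$ gives $R$ an atom at zero, so $R=0$ a.s. Now consider the event $\nu=1$. If $\P(\xi>1)>0$, then $\P(H>1)>0$. If $\P(0<\xi<1)>0$, then $\P(R>0)>0$. Both are excluded. The same argument applies to $-\xi$. Thus $\xi\in\{-1,0,1\}$ a.s., which means \eqref{three}.

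Conversely, under \eqref{three} with $a=1$, the variable $X$ is integer valued. Its characteristic function is $(1+\lambda(1-\cos\theta))^{-1}$, where $\lambda=\D X$. Hence
\begin{equation}\label{fourier}
p=\P(X=0)=\frac1\pi\int_0^\pi\frac{d\theta}{1+\lambda(1-\cos\theta)}=\frac1{\sqrt{1+2\lambda}} .
\end{equation}
\done

\medskip
For fixed $a\ge\sigma$ the extremal law does not depend on $A$. So among all centered walks with step variance $\sigma^2$, the lazy simple random walk minimizes the Green function $\sum_{n\ge0}z^n\P(|W_n|<a)$, simultaneously for all $z\in(0,1)$. It therefore also maximizes $\P(|W_\eta|\ge a)$ whenever the law of $\eta$ is a mixture of geometric laws, even one with infinite mean.

\exam{Example 1. The range of the uniform tail function.} The right side of \eqref{main2} decreases in $z$. Its maximum over $A\ge2$ is at $A=2$, and this proves \eqref{u1}.

In the other direction, let $\varphi$ be the characteristic function of $\xi/\sigma$. As $A\to\infty$ we have the classical limit
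\begin{equation}\label{laplace}
\E e^{itS}=\frac{\varphi(t/\sqrt A)}{A-(A-1)\varphi(t/\sqrt A)}\longrightarrow\frac1{1+t^2/2}.
\end{equation}
The limit is the Laplace law, with tail $\frac12e^{-\sqrt2x}$. If $\xi/\sigma$ has this law, then so does $S$, for every $A$. Thus, for symmetric summands and $x\ge1/\sqrt2$,
\[
\tfrac12e^{-\sqrt2x}\ \le\ V(x)\ \le\ 1-\frac{x}{\sqrt{x^2+1}},
\]
and for each such $x$ both ends are attained.

Under Cram\'er's condition $V$ always decays exponentially. Indeed, choose $\delta\in(0,1/2]$ such that $\E e^{t\xi/\sigma}\le1+t^2$ for $|t|\le\delta$. Summing the geometric series gives $\E e^{\pm\delta S}\le(1+\delta^2)/(1-\delta^2)\le2$, so $V(x)\le2e^{-\delta x}$. In particular, the lower bound (8) of (Migdashiev and Ostrovsky, 2004) cannot hold for the summands used in its proof when the power of $x$ in its exponent is less than $1$. We do not use that bound.

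\exam{Example 2. A fixed number of summands.} Let $0<\sigma<a$ be arbitrary, and take $n$ so large that $d=\sigma n/\sqrt{2n-1}\ge a$. Put $\xi=d\,(2\zeta-1/n)$, where $\zeta$ is Bernoulli with mean $1/(2n)$. Then $\E\xi=0$ and $\D\xi=\sigma^2$. The sum $W_n$ is an odd multiple of $d$, so $\P(|W_n|\ge a)=1$. For the law \eqref{three} this probability is less than $1$. So however high the level is, the comparison in Theorem 1 fails conditionally on some values of $\eta$.

\exam{Example 3. Martingales.} Stop the lazy walk at its first nonzero step. The result is a martingale whose differences have conditional variances at most $\sigma^2$. At time $\nu$ it lies in $(-a,a)$ with probability $(1+\lambda)^{-1}$, where $\lambda=(A-1)\sigma^2/a^2$. This is less than $(1+2\lambda)^{-1/2}$. Hence \eqref{main2} does not extend to such martingales.

\section*{3. Exact exponential bound for bounded summands.}

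\stmt{Theorem 2.} {\it Let $\xi$ be centered and nondegenerate, with $|\xi|\le1$. Let $\eta$ have the law $G(A)$, $A>1$, and define $\gamma>0$ by $\cosh\gamma=A/(A-1)$. For every integer $k\ge1$,
\begin{equation}\label{hoeff}
\P(W_\eta\ge k)\ \le\ \frac{\cosh\gamma}{1+e^{-\gamma}}\ e^{-\gamma k}.
\end{equation}
Equality holds if and only if $\P(\xi=1)=\P(\xi=-1)=1/2$. Moreover, \eqref{u2} holds.}

\medskip
As in (Bentkus, 2004), we pass from a comparison of convex moments to a comparison of tails. Usually this costs a constant factor. Here there is no loss, because compound geometric laws on the half-line are ``new worse than used'' (Brown, 1990). We reprove the form of this property that we need.

\stmt{Proof.} By Lemma 1 we may write $X=M_+-M_-$ with independent terms. They have a common mean $\mu>0$, since $\E X=0$. Put $r=\mu/(1+\mu)$.

{\it Step 1. Convex comparison.} Apply Lemma 2 with $B=(0,\infty)$. Then $R=0$, $0<H\le1$ and $\mu=\E J\,\E H$. Let $U_i$ be independent uniform variables on $[0,1]$, independent of everything else, and put
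\[
N_+=\sum_{i\le J}{\bf 1}\{U_i\le H_i\}.
\]
The conditional mean of $N_+$ given $J$ and $(H_i)$ is $M_+$. Its generating function is $\E u^{N_+}=(1+\mu(1-u))^{-1}$, so $\P(N_+\ge j)=r^j$. Construct $N_-$ from $M_-$ in the same way, independently. For integers $j\ge0$,
\begin{equation}\label{dl}
\P(N_+-N_-\ge j)=r^j\,\E r^{N_-}=\frac{r^j}{1+r}.
\end{equation}
By the conditional Jensen inequality,
\begin{equation}\label{cx}
\E(X-k+1)_+\le\E(N_+-N_--k+1)_+=\sum_{j\ge k}\frac{r^j}{1+r}=(1+\mu)\frac{r^k}{1+r}.
\end{equation}

{\it Step 2. Passage to the tail.} Let $y>0$. Restarting the walk at its first entrance into $[y,\infty)$ gives $\E(M_+-y)_+\ge\mu\,\P(M_+\ge y)$. Use this conditionally on $M_-$, with $y=k+M_-$. We obtain $\E(X-k)_+\ge\mu\,\P(X\ge k)$. Since $(u+1)_+\ge u_++{\bf 1}\{u\ge0\}$, it follows that
\[
\E(X-k+1)_+\ge(1+\mu)\,\P(X\ge k).
\]
Comparing with \eqref{cx}, we get
\begin{equation}\label{rk}
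\P(X\ge k)\le\frac{r^k}{1+r}.
\end{equation}

{\it Step 3. The largest value of $r$.} For $k\ge1$ the right side of \eqref{rk} is strictly increasing in $r$, and hence in $\mu$. Choose signs $\varepsilon_i=\pm1$ such that the pairs $(\xi_i,\varepsilon_i)$ are i.i.d.\ and $\E(\varepsilon_i\mid\xi_i)=\xi_i$. These signs are symmetric. By Jensen's inequality, each term of \eqref{spitzer} is at most its value for the simple random walk. In the first term, $\E\xi_+=\E|\xi|/2<1/2$ unless $|\xi|=1$ a.s. So $\mu$ is maximal for the simple random walk, and only for it.

For that walk $H=1$ and $M_\pm=N_\pm$, so \eqref{rk} is an equality by \eqref{dl}. Conditioning on the first step in $r=\P(M_+\ge1)$ gives $r=z(1+r^2)/2$, that is, $r=e^{-\gamma}$. Since $1/z=\cosh\gamma$, formula \eqref{shift} yields \eqref{hoeff} and its case of equality.

{\it Step 4. Uniformity in $A$.} The lower bound in \eqref{u2} follows from \eqref{laplace} for the simple random walk. For the upper bound let $A\ge2$ and $x\ge1$, and take $k=\lfloor x\sqrt A\rfloor\ge1$. The fraction in \eqref{hoeff} is at most $e^\gamma/2$. Hence
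\[
\P(W_\eta\ge x\sqrt A)\le\tfrac12\exp\big(2\gamma-\gamma\sqrt A\,x\big).
\]
The expansion $(\sinh u)^{-2}=\sum_{n\in\mathbb Z}(u+i\pi n)^{-2}$ shows that $(\sinh u)^{-2}\ge u^{-2}-1/3$ for $u>0$. Also $\gamma^2\le2$, because $\cosh\gamma\le2$. Therefore
\[
A\gamma^2=\gamma^2+\frac{\gamma^2}{2\sinh^2(\gamma/2)}\ge2+\frac56\gamma^2\ge\Big(\sqrt2+\frac{\gamma^2}4\Big)^2,
\]
where the last inequality uses $1/\sqrt2+1/8<5/6$. Finally,
\[
2\gamma-\gamma\sqrt A\,x\le-\sqrt2x+2\gamma-x\gamma^2/4\le-\sqrt2x+4/x .
\]
\done

\exam{Example 4. A fixed number of summands.} Given $k\ge1$, put $n=k+1$, and let $\xi$ be centered with values $1-1/n$ and $-1$. Then
\[
\P(W_n\ge k)=\Big(\frac n{2n-1}\Big)^n>2^{-n},
\]
whereas the simple random walk gives $2^{-n}$. So at every level the comparison in Theorem 2 also fails conditionally on some value of $\eta$.

\section*{4. Lower bounds for a negative binomial index.}

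Let $\Lambda$ have the gamma law with shape $\beta>0$ and mean $1$, with density
\[
f(t)=\beta^\beta t^{\beta-1}e^{-\beta t}/\Gamma(\beta),\qquad t>0 .
\]
In this section $\eta$ is Poisson with mean $A\Lambda$, given $\Lambda$. Thus $\eta$ is negative binomial on $\{0,1,\ldots\}$ with shape $\beta$ and mean $A$. The case $\beta=1$ is geometric, and the limit $\beta\to\infty$ is Poisson. Put
\[
L_\beta(x)=\inf_{A\ge2}\ \inf_\xi\ \P(|S|<x),
\]
where $\xi$ runs over all centered laws with finite positive variance. The exact uniform Chebyshev bound for this family is $1-L_\beta(x)$.

For any $A\ge x^{-2}$, take the law \eqref{three} with $a=x\sigma\sqrt A$. By Fourier inversion, $\P(|S|<x)$ then equals
\[
L^0_\beta(x)=\frac1\pi\int_0^\pi\E e^{-\Lambda(1-\cos\theta)/x^2}\,d\theta
=\frac1\pi\int_0^\pi\Big(1+\frac{1-\cos\theta}{\beta x^2}\Big)^{-\beta}d\theta .
\]
In particular $L_\beta\le L_\beta^0$.

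\stmt{Theorem 3.} {\it If $0<\beta\le1$, then $L_\beta(x)=L^0_\beta(x)$ for all $x>0$. If $\beta>1$, there is $x_0(\beta)>0$ such that for $0<x\le x_0(\beta)$
\begin{equation}\label{nb}
c\,x^\beta\log^{\beta/2}(1/x)\ \le\ L_\beta(x)\ \le\ C\,x^\beta\log^{\beta/2}(1/x),
\end{equation}
whereas $L^0_\beta(x)\ge cx$. Thus the lazy simple random walk is extremal at all levels if and only if $\beta\le1$.}

\stmt{Proof.} Let $Y_t$ be the compound Poisson process with rate $A$ and jumps $\xi_i/(\sigma\sqrt A)$, and put $g(t)=\P(|Y_t|<x)$. Then
\[
\P(|S|<x)=\int_0^\infty f(t)g(t)\,dt .
\]
At an independent exponential time with mean $T$, the number of jumps of $Y$ is geometric on $\{0,1,\ldots\}$, and the variance of $Y$ is $T$. By Theorem 1,
\begin{equation}\label{res}
\frac1T\int_0^\infty e^{-t/T}g(t)\,dt\ \ge\ \frac{x}{\sqrt{x^2+2T}},\qquad T>0 .
\end{equation}

{\it The case $\beta\le1$.} By \eqref{fourier}, the inequality \eqref{res} becomes an equality when $g$ is replaced by
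\[
g_0(t)=\frac1\pi\int_0^\pi e^{-t(1-\cos\theta)/x^2}\,d\theta .
\]
The density $f$ is a mixture of exponential densities. Indeed, for $\beta<1$ the variable $\beta\Lambda$ is distributed as the product of a standard exponential variable and an independent Beta$(\beta,1-\beta)$ variable. Averaging \eqref{res} over $T$ gives $\int fg\ge\int fg_0=L^0_\beta(x)$.

From now on $\beta>1$ and $x$ is small. Jensen's inequality gives
\[
L^0_\beta(x)\ge\frac1\pi\int_0^xe^{-\theta^2/(2x^2)}\,d\theta\ge\frac{x}{\pi\sqrt e}.
\]

{\it The upper bound in \eqref{nb}.} Put $T=\beta\log(1/x)$ and $w=x\sqrt T$. For small $x$ we have $w\le1\le T$. Let $\xi_i=\zeta_i-1/(AT)$, where the $\zeta_i$ are Bernoulli with mean $1/(AT)$. Given $\Lambda$, the sum $N=\sum_{i\le\eta}\zeta_i$ is Poisson with mean $\Lambda/T$, for every $A$. As $A\to\infty$, we have $\sigma^2A\to1/T$ and $\E(\eta/A-\Lambda)^2=1/A\to0$. So $S$ converges in law to $(TN-\Lambda)/\sqrt T$.

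This limit lies in $[-x,x]$ only if $\Lambda$ is within distance $w$ of $\{0,T,2T,\ldots\}$. Since $f(t)\le Ct^{\beta-1}$ and $f(t)\le Ce^{-t}$,
\[
L_\beta(x)\le\int_0^wf(t)\,dt+\sum_{j\ge1}\int_{jT-w}^{jT+w}f(t)\,dt\le Cw^\beta+Ce^{-T}.
\]
As $e^{-T}=x^\beta\le w^\beta$, this is the required bound.

{\it The lower bound in \eqref{nb}.} Now $A$ and $\xi$ are arbitrary. Put
\[
T=\frac{\beta-1}{2\beta}\log\frac1x,\qquad w=\frac{x\sqrt T}{16},\qquad Q=\int_0^Tg(t)\,dt .
\]
Take $x_0(\beta)$ so small that $w\le\sqrt x\le1\le T$.

We claim that $\int_u^{u+T}g(t)\,dt\le2Q$ for all $u\ge0$. Let $I$ be either $(-x,0)$ or $[0,x)$, and let $\tau$ be the first time $t\ge u$ with $Y_t\in I$. The paths are right-continuous and piecewise constant, so $Y_\tau\in I$ when $\tau<\infty$. The time spent in $I$ during $[u,u+T]$ is then at most the measure of
\[
\{t\in[\tau,\tau+T]:\ |Y_t-Y_\tau|<x\}.
\]
By the strong Markov property, its mean is at most $Q$. Adding the two choices of $I$ proves the claim.

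Splitting $[0,\infty)$ into intervals of length $T$ and using \eqref{res}, we obtain
\[
\frac{x\sqrt T}{2}\le\frac{xT}{\sqrt{x^2+2T}}\le\int_0^\infty e^{-t/T}g(t)\,dt\le\frac{2Q}{1-e^{-1}}\le4Q .
\]
Thus $Q\ge2w$. Since $g\le1$, it follows that $\int_w^Tg(t)\,dt\ge w$.

The density $f$ is unimodal, so its minimum on $[w,T]$ is at an endpoint. There
\[
f(w)\ge cw^{\beta-1},\qquad f(T)\ge ce^{-\beta T}=cx^{(\beta-1)/2}\ge cw^{\beta-1}.
\]
Hence $\P(|S|<x)\ge\int_w^Tf(t)g(t)\,dt\ge cw^\beta$, which completes the proof of \eqref{nb}. \done

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bentkus V., 2004. On Hoeffding's inequalities. Ann. Probab., {\bf 32}, 1650--1673.

Bobkov S.G., Marsiglietti A., Melbourne J., 2020. Concentration functions and entropy bounds for discrete log-concave distributions. arXiv:2007.11030.

Brown M., 1990. Error bounds for exponential approximations of geometric convolutions. Ann. Probab., {\bf 18}, 1388--1402.

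Chung K.L., Fuchs W.H.J., 1951. On the distribution of values of sums of random variables. Mem. Amer. Math. Soc., {\bf 6}.

Dzindzalieta D., Ju\v skevi\v cius T., \v Sileikis M., 2012. Optimal probability inequalities for random walks related to problems in extremal combinatorics. SIAM J. Discrete Math., {\bf 26}, 828--837. arXiv:1111.6332.

Feller W., 1971. An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd ed. Wiley, New York.

Hoeffding W., Shrikhande S.S., 1955. Bounds for the distribution function of a sum of independent, identically distributed random variables. Ann. Math. Statist., {\bf 26}, 439--449.

Kalashnikov V., 1997. Geometric Sums: Bounds for Rare Events with Applications. Kluwer, Dordrecht.

\L uczak T., Mieczkowska K., \v Sileikis M., 2017. On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. Statist. Probab. Lett., {\bf 129}, 12--16. arXiv:1602.03547.

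Migdashiev B.M., Ostrovsky E.I., 2004. Exponential bounds for random sums. arXiv:math/0411616.

Samuels S.M., 1966. On a Chebyshev-type inequality for sums of independent random variables. Ann. Math. Statist., {\bf 37}, 248--259.

Spitzer F., 1956. A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc., {\bf 82}, 323--339.

Zhang J., Hu Z.-C., Sun W., 2023. On the measure concentration of infinitely divisible distributions. arXiv:2310.03471.

\end{document}
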